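# Decentralized Bidding for Display Advertising with Multiple Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher can fill guaranteed advertising contracts by letting each contract bid independently at random in a spot market. For pages with one slot, Ghosh, McAfee, Papineni and Vassilvitskii showed that such bids implement every feasible allocation whose shares are non-increasing in price. With two slots this is false.

We extend their theorem to all auctions that rank bids and allocate greedily under a submodular capacity constraint, with one spot price per page. We characterize the vectors of peak shares for which every non-increasing allocation is implementable. For position auctions with log-concave slot weights the condition is explicit, and we find the largest factor by which every feasible non-increasing allocation can be scaled and then implemented exactly. For $k$ identical slots this factor is smallest at $k=4$, where it equals $0.766\ldots$, and it is $1-(1+o(1))\sqrt{\ln k/k}$ for large $k$.

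## 1 Introduction

A web publisher typically owes impressions to advertisers who signed contracts in advance, and can also sell impressions on an exchange. The exchange price carries information about the quality of an impression, so a contract served only from cheap inventory is served badly. Ghosh, McAfee, Papineni and Vassilvitskii [7] proposed that the publisher choose, for each contract, the share of inventory it should receive at each price, and acquire these shares through randomized bids.

The simplest way to run such a system is *decentralized*: every contract draws its bid from its own distribution, independently of the others. The main theorem of [7] says that, with one ad per page, this works exactly when the shares are non-increasing in price and sum to at most one.

Most pages carry several ads, and a contract should appear on a page only once. Which contracts can then be served by independent bids?

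**Collisions between contracts.** Consider a page with two slots and three contracts. Two contracts each want half of the pages priced below 2, and the third wants all pages priced below 1. A coordinator can do this by alternating the first two in one slot. With independent bids, each of the first two must bid 2 at least half the time. They then fill both slots on at least a quarter of the pages, and the third contract falls short. Counting slots is therefore no longer enough.

### 1.1 Our Contributions

We study auctions that rank bids and allocate greedily under a monotone submodular capacity function. As in [7], the spot market is summarized by one price per page, and delivery is measured in expectation. The *load* of a non-increasing allocation is its vector $x$ of shares at price zero. A load is *compatible* if every non-increasing allocation with that load can be implemented by independent bids.

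Our main result, Theorem 1, is that a feasible load is compatible if and only if
$$\sum_j x_j\le \Lambda(x),$$
where the *effective capacity* $\Lambda(x)$ is the value of a finite-dimensional minimization. For one slot $\Lambda\equiv1$, which gives the theorem of [7]. Our proof also covers allocations with jumps, and the ties they cause. We further show that, up to scaling, one slot is the only indecomposable auction in which every feasible load is compatible.

For position auctions with log-concave weights, we compute $\Lambda$ by water-filling (Theorem 2). For each such auction we then find the largest $\gamma$ such that $\gamma a$ is implementable for every feasible non-increasing allocation $a$, whatever the number of contracts (Theorem 3). It always exceeds $1/2$. For identical slots its minimum is $0.766\ldots$.

**Organization.** Section 2 constructs the bidding strategies and characterizes compatible loads. Section 3 treats position auctions. The water-filling analysis and the numerical bounds are in the appendix.

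#### 1.1.1 Related Work

The closest result is Theorem 2 of [7]. It parallels the representation of competing risks by independent lifetimes, due to Tsiatis [13] and extended by Langberg, Proschan and Quinzi [12]. Komarova [11] studies identification in generalized competing risks models. Zhang et al. [15] optimize the delivery of guaranteed contracts jointly across slots. The inequalities (2) below are of the kind that characterize reduced-form auctions [3, 1]. There the type distributions are given and the allocation rule is chosen, while here the rule is given and the distributions are chosen.

A second related line concerns non-adaptive prophet inequalities. Jiang [9, 10] calibrates independent coins so that greedy selection, in a known order, accepts each item with a prescribed probability. He obtains the tight factor $\approx1/2.317$ for laminar matroids. For a matroid, our construction reduces to this calibration when every share is a single step and the steps occur at distinct prices. His analysis, like our definition of $\Lambda$, counts acceptances with one item forced in. Chawla, Devanur and Lykouris [4] show that a Poisson count is the worst case for their static price for $k$ units. For identical slots, their equation is our (7) with $k$ in place of $k-1$, and gives $0.585$ at $k=2$ where ours gives $0.788$. Items in those problems are available only at random, so our constants do not improve theirs for those problems. Those papers do not characterize compatible loads or treat general price-dependent shares.

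We borrow several techniques. Monotone iteration to a least fixed point is familiar from power control [14]. Matching marginals through a randomly perturbed linear objective is standard in discrete choice and learning [2]. Varying two Bernoulli parameters at a time goes back to Hoeffding [8] and is used in [4]. Our water-filling resembles Fujishige's lexicographically optimal base [6].

## 2 General auctions

Let $M=\{1,\dots,m\}$ be the set of contracts, and write $x(S)=\sum_{i\in S}x_i$. The capacity of a page is a non-decreasing submodular function $r$ on subsets of $M$, with $r(\emptyset)=0$.

Each page has a spot price $p\ge0$. Each contract either abstains or bids in $(0,\infty]$; an infinite bid beats every price. Bids above $p$ are ranked from highest to lowest. Ties are broken by a priority order, fixed or random, that is independent of the bids. If $S$ is the set ranked ahead of $j$, then $j$ receives $r(S+j)-r(S)$. Whatever remains goes to the spot market.

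The model of [7] is $r(S)=\min\{|S|,1\}$, and $k$ identical slots correspond to $r(S)=\min\{|S|,k\}$. Matroid rank functions express further rules, such as showing at most one advertiser from each industry.

An *allocation* consists of right-continuous functions $a_j:[0,\infty)\to[0,\infty)$. Here $a_j(p)$ is the expected amount that $j$ receives on a page of price $p$; this is $a_j(p)/s$ in [7]. The allocation is *monotone* if every $a_j$ is non-increasing, and its load is $x=a(0)$. A load, or a monotone allocation with that load, is *feasible* if $x(S)\le r(S)$ for all $S$.

A decentralized *strategy* $\nu$ gives each contract a bid measure $\nu_j$ of total mass $q_j\le1$. Contracts act independently, and $j$ abstains with probability $1-q_j$. Let $G_j(b;\nu)$ be the expected amount that $j$ receives by bidding $b$ when the price is below $b$. This does not depend on $\nu_j$. The strategy implements the allocation
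$$a_j(p)=\int_{(p,\infty]}G_j(b;\nu)\,d\nu_j(b),\tag{1}$$
which is monotone.

For $q\in[0,1]^M$, let $X_q$ contain each $i$ independently with probability $q_i$, and put
$$R_q(S)=\mathbb E\,r(X_q\cap S).$$
This function is non-decreasing and submodular in $S$. It is non-decreasing and affine in each $q_i$. For $i\in S$, its slope in $q_i$ can only fall as $S$ grows.

In every auction outcome, the bidders in a set together receive at most their capacity, and all bidders together receive exactly theirs. Hence the load $y$ of a strategy with masses $q$ satisfies
$$y(S)\le R_q(S)\quad(S\subseteq M),\qquad y(M)=R_q(M).\tag{2}$$
In particular, implementable allocations are feasible.

### 2.1 Randomized bidding strategies

Fix a monotone allocation $a$ with load $x$. Let $\alpha_j$ be the measure on $(0,\infty]$ with $\alpha_j((p,\infty])=a_j(p)$. By (1), we must solve $G_j\,d\nu_j=d\alpha_j$ for all $j$. We let each contract repeatedly solve its own equation against the previous bids of the others:
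$$\nu^0=0,\qquad d\nu_j^{t+1}(b)=\frac{d\alpha_j(b)}{G_j(b;\nu^t)},\tag{3}$$
with $1/0=\infty$. The iteration *overflows*, and stops, if some $\nu_j^{t+1}$ has mass greater than one. Inequalities between measures below hold on every Borel set.

**Proposition 1.**

(a) *If (3) never overflows, the iterates increase to a strategy that implements $a$.*

(b) *If a strategy $\nu$ implements $a$, then $\nu^t\le\nu$ for all $t$, so (3) never overflows.*

(c) *If (3) overflows, there are a contract $j$ and a strategy with $q_j=1$ whose load $y$ satisfies $y\le x$ and $y_j<x_j$.*

*Proof.* If $\nu\le\nu'$, the two strategies can be coupled so that $\nu'$ only turns some abstentions into bids. Submodularity then gives
$$0\le G_j(b;\nu)-G_j(b;\nu')\le r(\{j\})\sum_i(q_i'-q_i).\tag{4}$$
By induction, the iterates increase.

(a) The iterates have bounded mass, so they converge in total variation to a strategy $\nu$. Finite mass also forces $G_j(\cdot;\nu^t)>0$ almost everywhere for $\alpha_j$. Thus $d\alpha_j=G_j(\cdot;\nu^t)\,d\nu_j^{t+1}$. By (4), $G_j(\cdot;\nu^t)$ converges uniformly to $G_j(\cdot;\nu)$, and we may pass to the limit.

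(b) Since $d\alpha_j=G_j(\cdot;\nu)\,d\nu_j$, we have $d\alpha_j/G_j(\cdot;\nu)\le d\nu_j$. By (4), $\nu^t\le\nu$ then implies $\nu^{t+1}\le\nu$.

(c) Suppose $\nu^t$ is a strategy and $\nu_j^{t+1}$ has mass above one. Write $G=G_j(\cdot;\nu^t)$ and $d\nu_j^t=g\,d\alpha_j$, where $g\le1/G$. For $L\ge0$ put
$$g_L=\max\{g,\min\{L,1/G\}\}.$$
The integral $\int g_L\,d\alpha_j$ is continuous in $L$, is at most one at $L=0$, and exceeds one for large $L$. Choose $L$ making it one, and replace $\nu_j^t$ by $g_L\,d\alpha_j$.

We have $g_LG\le1$ almost everywhere. The inequality is strict on a set of positive $\alpha_j$-measure, because $\int g_L\,d\alpha_j<\int d\alpha_j/G$. So $y_j<x_j$. For $i\ne j$, the density of $\nu_i^t$ with respect to $\alpha_i$ is at most $1/G_i(\cdot;\nu^t)$, and the replacement can only lower $G_i$. So $y_i\le x_i$. ∎

As in [7], the bids do not depend on the distribution of the spot price. We also need a converse to (2).

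**Proposition 2.** *Let $T\subseteq M$. Suppose $x(S)\le R_q(S)$ for all $S\subseteq T$, with equality for $S=T$. Then there is a strategy in which contracts outside $T$ abstain, all bids are at least $2$, and each $i\in T$ bids with probability $q_i$ and has load $x_i$.*

*Proof.* Let $U_i$ be independent uniform variables on $[0,1]$, independent of $X_q$. For $\theta\in\mathbb R^T$, rank the members of $X_q\cap T$ by the scores $\theta_i+U_i$. Let $v_i$ be the amount $i$ receives, with $v_i=0$ for $i\notin X_q$. Put
$$\Psi(\theta)=\mathbb E\sum_{i\in T}v_i(\theta_i+U_i)-\sum_{i\in T}x_i\theta_i.$$
For fixed $X_q$, the first sum is a continuous piecewise linear function of the scores, with gradient $v$ away from ties. (It is the value of the greedy algorithm [5].) Ties have probability zero. By dominated convergence, $\Psi$ is continuously differentiable and $\partial_i\Psi=\mathbb Ev_i-x_i$.

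These derivatives sum to $R_q(T)-x(T)=0$, so adding a constant to all coordinates leaves $\Psi$ unchanged. Suppose the coordinates in a set $S$ exceed all the others by more than one. Then the members of $S$ are always ranked first, and
$$\sum_{i\in S}\partial_i\Psi=R_q(S)-x(S)\ge0.$$
We can therefore shrink this gap to one without increasing $\Psi$. It follows that $\Psi$ attains its global minimum in $[2,m+1]^T$. There $\mathbb Ev_i=x_i$ for all $i\in T$, and we use the scores as bids. ∎

### 2.2 Decentralization

For a feasible load $x$, define
$$\Lambda_j(x)=\min\Big\{R_q(M):\ q\in[0,1]^M,\ q_j=1,\ R_q(S)\ge x(S)\text{ for all }S\subseteq M-j\Big\}\tag{5}$$
and $\Lambda(x)=\min_j\Lambda_j(x)$. The minimum exists because the constraint set is compact and contains the all-ones vector. Informally, $\Lambda_j$ is the least total delivery when $j$ always bids and the others bid often enough to meet their own loads in its absence.

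**Necessity.** Let $x$ be compatible. It is feasible by (2). Fix $j$, and among the minimizers of (5) take $q$ with the smallest coordinate sum. Call $S\subseteq M-j$ tight if $R_q(S)=x(S)$.

Every $i\ne j$ lies in a tight set. If $q_i=0$, then $\{i\}$ is tight. If $q_i>0$ and no tight set contained $i$, we could lower $q_i$. Tight sets are closed under union, since $R_q-x$ is submodular and nonnegative on subsets of $M-j$. Hence $M-j$ is tight.

Apply Proposition 2 with $T=M-j$. Let $\nu$ be the resulting strategy and $a^\circ$ its allocation. Obtain $a$ from $a^\circ$ by giving contract $j$ the share $x_j$ at prices below 1, and zero from 1 on. Then $a$ is monotone with load $x$, so it is implementable. By Proposition 1, its iterates converge to an implementation.

In these iterates $j$ bids only 1, and the others bid at least 2. The iterates of the others are therefore the same as for $a^\circ$, and by Proposition 1(b) they are bounded by $\nu$. Since $q_j=1$, the limiting strategy has masses at most $q$. Now (2) gives
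$$x(M)\le R_q(M)=\Lambda_j(x).$$

**Sufficiency.** Let $x$ be feasible. We first show that every $q$ with $q_j=1$ satisfies
$$\Lambda_j(x)\le R_q(M)+D(q),\qquad\text{where }D(q)=\max_{S\subseteq M-j}\big(x(S)-R_q(S)\big)\ge0.\tag{6}$$
Among the minimizers of $R_q(M)+D(q)$ subject to $q_j=1$, take one with the largest coordinate sum. It suffices to show that $D(q)=0$, since $q$ is then admissible in (5).

Suppose $D(q)>0$. The function $x-R_q$ is supermodular, so the sets attaining $D(q)$ are closed under intersection. The smallest one, $S_0$, has $R_q(S_0)<x(S_0)\le r(S_0)$. It therefore contains some $i$ with $q_i<1$.

Raise $q_i$ slightly. Every set that attained $D(q)$ contains $i$, so its value of $R_q$ rises at least as much as $R_q(M)$ does. For a small enough change, no other set attains the maximum. Thus $R_q(M)+D(q)$ does not increase, contradicting the choice of $q$. This proves (6).

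Now suppose that some monotone allocation with load $x$ is not implementable. Its iteration overflows, so Proposition 1(c) supplies $j$, $q$ and $y$. For $S\subseteq M-j$, (2) and $y\le x$ give
$$x(S)-R_q(S)\le x(S)-y(S)\le x(M-j)-y(M-j).$$
Substituting into (6) and using $R_q(M)=y(M)$, we get
$$\Lambda_j(x)\le x(M-j)+y_j<x(M).$$
Together, the two directions prove our main theorem.

**Theorem 1.** *In the greedy auction for any non-decreasing submodular capacity $r$ with $r(\emptyset)=0$, the following are equivalent for $x\ge0$.*

1. *Every monotone allocation with $a(0)=x$ is implemented by a decentralized strategy.*
2. *The load $x$ is feasible and $\sum_jx_j\le\Lambda(x)$.*

*When they hold, iteration (3) converges to an implementing strategy for each such allocation.*

For one slot, $q_j=1$ gives $R_q(M)=1$. So $\Lambda\equiv1$, and we recover Theorem 2 of [7]. A particular allocation may be implementable even though its load is not compatible; Proposition 1 gives the exact criterion in that case.

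The next result shows that the original statement cannot be carried over unchanged. Call $r$ *indecomposable* if $r(C)+r(M\setminus C)>r(M)$ for every nonempty proper subset $C$ of $M$.

**Proposition 3.** *Let $m\ge2$ and let $r$ be indecomposable. If every feasible load is compatible, then $r(S)=r(M)$ for all nonempty $S$.*

*Proof.* Fix $j$. Indecomposability gives $r(\{j\})>0$. Let $C=\{i:r(\{i,j\})=r(\{j\})\}$ and $T=M\setminus C$. Then $j\in C$, and $r(C)=r(\{j\})$ by submodularity.

Give $j$ the share $r(\{j\})$ at prices below 1, and give each $i\in T$ the share $\varepsilon$ at prices below 2. Set all other shares to zero. For small $\varepsilon>0$ this allocation is feasible.

In any implementation, $j$ always bids 1 and always receives $r(\{j\})$ at price zero. With positive probability, all of $T$ bids 2. Hence $r(T+j)=r(T)+r(\{j\})$, and so $r(M)\ge r(T)+r(C)$. Indecomposability forces $T=\emptyset$, which means $r(\{j\})=r(M)$. ∎

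## 3 Position auctions

Suppose now that a page has $k$ slots with weights $1=w_1\ge\dots\ge w_k>0$, such as relative click rates. Put $w_i=0$ for $i>k$, and
$$W(\ell)=w_1+\dots+w_\ell,\qquad K=W(k),\qquad r(S)=W(|S|).$$
Throughout this section the weights are *log-concave*: $w_{i+1}/w_i$ is non-increasing for $1\le i\le k$. Identical, linearly decaying and geometrically decaying weights all qualify.

### 3.1 Compatible loads

Let $z_1\ge\dots\ge z_n\ge0$ have partial sums $Z_\ell\le W(\ell)$, with $Z_n<K$. For $q\in[0,1]^n$, let $B_i$ be independent Bernoulli variables with means $q_i$, and define
$$Y_\ell=B_1+\dots+B_\ell,\qquad R_\ell(q)=\mathbb EW(Y_\ell),\qquad V(q)=\mathbb EW(1+Y_n).$$
We say that $q$ *covers* $z$ if $R_\ell(q)\ge Z_\ell$ for all $\ell$. A cover is *level* if it is non-increasing and $R_\ell(q)=Z_\ell$ whenever $q_\ell>q_{\ell+1}$, where $q_{n+1}=0$.

The *water-filling vector* $q^*$ is defined one coordinate at a time:
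$$q_i^*=\min\{u\in[0,1]:(q_1^*,\dots,q_{i-1}^*,u,\dots,u)\text{ covers }z\}.$$
Each coordinate can be found by bisection. The following is proved in Appendix A.

**Proposition 4.** *The vector $q^*$ is the only level cover of $z$, and it minimizes $V$ among all covers. Moreover, $R_{q^*}(S)\ge z(S)$ for every $S\subseteq\{1,\dots,n\}$, with equality for the full set.*

**Theorem 2.** *In a position auction with log-concave weights, let $x_1\ge\dots\ge x_m$ be a feasible load, with $m\ge2$. Let $q^*$ be the water-filling vector of $z=(x_2,\dots,x_m)$, and let $Y^*$ be a sum of independent Bernoulli variables with means $q_i^*$. Then $\Lambda(x)=\mathbb EW(1+Y^*)$, and $x$ is compatible if and only if*
$$x_1\le\mathbb E\,w_{Y^*+1}.$$

*Proof.* Feasibility gives $Z_\ell\le W(\ell)$. Also $Z_{m-1}<K$, since either $x_1>0$ or $x=0$. By Proposition 4, the vector $(1,q^*)$ is admissible for $\Lambda_1$, so $\Lambda(x)\le V(q^*)$.

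Conversely, let $q$ be admissible for some $\Lambda_j$. The first $\ell$ contracts other than $j$ have total load at least $Z_\ell$. Deleting coordinate $j$ from $q$ therefore leaves a cover of $z$, whose value of $V$ is $R_q(M)$. So $\Lambda_j(x)\ge V(q^*)$.

Finally, $V(q^*)=Z_{m-1}+\mathbb Ew_{Y^*+1}$, and Theorem 1 applies. ∎

Two cases have closed forms.

1. With $k$ identical slots and $k+1$ contracts, $q^*=z$. The condition is $x_1+x_2x_3\cdots x_{k+1}\le1$.
2. With $w_i=\delta^{i-1}$ for $i\le k$, and $m\le k$, we have $w_{Y^*+1}=1-(1-\delta)W(Y^*)$. The condition is $x_1+(1-\delta)(x_2+\dots+x_m)\le1$.

### 3.2 The cost of decentralization

Let $\gamma(w)$ be the largest $c\le1$ such that $ca$ is implementable for every feasible monotone allocation $a$, with any number of contracts. Scaling preserves each contract's mix of prices. On $1/c$ times as many pages from the same price distribution, $ca$ gives each contract exactly the expected delivery at every price, and hence the spend, planned under $a$.

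Let $N_\lambda$ be Poisson with mean $\lambda$, and put
$$\phi(\lambda)=\mathbb EW(N_\lambda),\qquad\text{so that}\qquad\phi'(\lambda)=\mathbb Ew_{N_\lambda+1}.$$
The function $\phi$ increases strictly from $0$ to $K$, and $\phi'$ decreases from $1$ to $0$. Hence there is a unique $\lambda^*\ge0$ with
$$\phi(\lambda^*)=(K-1)\,\phi'(\lambda^*).\tag{7}$$

**Theorem 3.** *For log-concave weights,*
$$\gamma(w)=\phi'(\lambda^*)\ge\frac K{2K-1}>\frac12.$$

*Proof.* Write $\gamma=\phi'(\lambda^*)$. We begin with equal loads. Fix $0\le Z<K$ and let $\lambda=\phi^{-1}(Z)$. For $n\ge k$, choose $u_n$ with $\mathbb EW(\mathrm{Bin}(n,u_n))=Z$.

The map $\ell\mapsto\mathbb EW(\mathrm{Bin}(\ell,u_n))$ is concave. So $(u_n,\dots,u_n)$ is a level cover of $(Z/n,\dots,Z/n)$, and by Proposition 4 it is the water-filling vector. For each fixed $\mu$ we have $\mathbb EW(\mathrm{Bin}(n,\mu/n))\to\phi(\mu)$. By monotonicity $nu_n\to\lambda$, so $\mathrm{Bin}(n,u_n)$ converges in distribution to $N_\lambda$.

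*Lower bound.* Let $x$ be $\gamma$ times a feasible load, sorted in decreasing order. We may assume $m\ge2$ by adding a contract of load zero. Then $x$ is feasible, $x_1\le\gamma$ and $x(M)\le\gamma K$.

Take $Z=x_2+\dots+x_m$. The vector $q^*$ of Theorem 2, padded with zeros to length $n$, covers $(Z/n,\dots,Z/n)$. By Proposition 4, $\Lambda(x)\ge\mathbb EW(1+\mathrm{Bin}(n,u_n))$. Letting $n\to\infty$ gives
$$\Lambda(x)\ge\mathbb EW(1+N_\lambda)=Z+\phi'(\lambda).$$
If $\lambda\le\lambda^*$, this is at least $Z+\gamma\ge x(M)$. If $\lambda>\lambda^*$, it is at least $\mathbb EW(1+N_{\lambda^*})$, which equals $\gamma K\ge x(M)$ by (7). In both cases $x$ is compatible.

*Upper bound.* Let $\gamma<c\le1$. Consider one contract of load $1$ and $n\ge k$ contracts of load $(K-1)/n$. This is feasible by concavity of $W$. After scaling by $c$, the small contracts have total load $Z=c(K-1)\ge\phi(\lambda^*)$, so $\lambda\ge\lambda^*$. As $n\to\infty$,
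$$\mathbb Ew_{Y^*+1}\to\phi'(\lambda)\le\gamma<c.$$
By Theorem 2, the scaled load is not compatible for large $n$.

*The estimate.* Log-concavity and $w_1=1$ give $w_{\ell+i}\le w_{\ell+1}w_i$. Summing over $i\ge1$ gives $K-W(\ell)\le Kw_{\ell+1}$. Take expectations at $\ell=N_{\lambda^*}$ and use (7). This yields $K-(K-1)\gamma\le K\gamma$. ∎

The constant $1/2$ is best possible over log-concave weights. In the geometric example with $m=k$, the load $cw$ is compatible only if $c\le1/(1+\delta-\delta^k)$. This tends to $1/2$ as $k\to\infty$ and then $\delta\to1$.

For identical slots, a coordinator can implement every feasible monotone allocation without seeing the price. It draws a set of at most $k$ contracts that contains each $j$ with probability $x_j$, and lets each chosen contract bid according to $\alpha_j/x_j$. In this case $\gamma(w)$, which we write $\gamma_k$, is exactly the worst-case cost of making the bids independent.

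**Corollary 1.** *For identical slots,*
$$\min_{k\ge1}\gamma_k=\gamma_4\in(0.7660,\,0.7663),\qquad 1-\gamma_k\sim\sqrt{\frac{\ln k}k}\quad(k\to\infty).$$

The proof is in Appendix B. The first values, to three decimals, are:

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\gamma_k$ | 1 | 0.788 | 0.768 | 0.766 | 0.769 |

With identical slots, 31% more pages therefore always make up for the lack of coordination.

## 4 Conclusion

The single-slot condition $\sum_jx_j\le1$ is a special case of $\sum_jx_j\le\Lambda(x)$, which characterizes compatibility of feasible loads in every greedy auction with submodular capacity. For position auctions with log-concave weights, $\Lambda$ is given by water-filling, and the worst case is one large contract bidding below many small ones.

We have used one spot price per page. It would be interesting to allow a different external bid for each slot, which first requires deciding what an allocation should specify. We also leave open the complexity of computing $\Lambda$ for general submodular capacities.

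## References

1. S. Alaei, H. Fu, N. Haghpanah, J. Hartline and A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. arXiv:1203.5099, 2012.
2. Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
3. K. C. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica* 59, 1991.
4. S. Chawla, N. R. Devanur and T. Lykouris. Static pricing for multi-unit prophet inequalities. arXiv:2007.07990, 2020.
5. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
6. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5, 1980.
7. A. Ghosh, P. McAfee, K. Papineni and S. Vassilvitskii. Bidding for representative allocations for display advertising. arXiv:0910.0880, 2009.
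8. W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27, 1956.
9. T. Jiang. On the cost of non-adaptivity in matroid prophet inequalities. arXiv:2607.02766, 2026.
10. T. Jiang. Optimal non-adaptive prophet inequalities for laminar matroids. arXiv:2612.10729, 2026.
11. T. Komarova. A new approach to identifying generalized competing risks models with application to second-price auctions. *Quantitative Economics* 4, 2013.
12. N. Langberg, F. Proschan and A. J. Quinzi. Converting dependent models into independent ones, preserving essential features. *Annals of Probability* 6, 1978.
13. A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *PNAS* 72, 1975.
14. R. D. Yates. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications* 13, 1995.
15. Z. Zhang et al. Beyond single slot: joint optimization for multi-slot guaranteed display advertising. arXiv:2605.21556, 2026.

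## Appendix

### A Proof of Proposition 4

We use the following observation twice.

> $(*)$ Suppose $q\le q'$ on the first $\ell$ coordinates, with at least one strict inequality. If $R_\ell(q)\ge Z_\ell$, then $R_\ell(q')>Z_\ell$.

Only the case $R_\ell(q)=Z_\ell$ needs proof. Since $Z_\ell<K$, we then have $\Pr(Y_\ell<k)>0$. Each of the first $\ell$ partial derivatives of $R_\ell$ at $q$ is at least $\mathbb Ew_{Y_\ell+1}>0$, which gives $(*)$.

**The vector $q^*$ is level.** The all-ones vector covers $z$, and $u=q_{i-1}^*$ is admissible at step $i>1$. So $q^*$ is well defined and is a non-increasing cover.

Suppose $q_\ell^*>q_{\ell+1}^*$ and $R_\ell(q^*)>Z_\ell$. By $(*)$, the vector $(q_1^*,\dots,q_{\ell-1}^*,u,\dots,u)$ with $u=q_\ell^*$ satisfies constraints $\ell,\dots,n$ strictly. We could then lower $u$, contrary to the definition of $q_\ell^*$.

**Uniqueness.** Let $q$ be another level cover, and let $i$ be the first index at which it differs from $q^*$. The vector $(q_1,\dots,q_{i-1},q_i,\dots,q_i)$ covers $z$, so $q_i^*<q_i$. Let $\ell$ be the last index with $q_\ell=q_i$. Then $q_\ell>q_{\ell+1}$, and $q^*\le q$ on the first $\ell$ coordinates. By $(*)$, $R_\ell(q)>Z_\ell$, a contradiction.

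**All subsets.** Split $\{1,\dots,n\}$ into maximal intervals on which $q^*$ is constant. We have $R_\ell(q^*)=Z_\ell$ at the right end of each. For an interval of positive value, this is levelness. For a final interval $(h,n]$ of zeros, it follows from $Z_n\le R_n(q^*)=R_h(q^*)=Z_h\le Z_n$, where $R_0=Z_0=0$.

Suppose $S$ has $d$ members in the interval starting at $h+1$. By submodularity and symmetry, adding them to $S\cap\{1,\dots,h\}$ raises $R_{q^*}$ by at least
$$R_{h+d}(q^*)-R_h(q^*)\ge Z_{h+d}-Z_h.$$
Since $z$ is sorted, this is at least their total load. Summing over the intervals gives $R_{q^*}(S)\ge z(S)$.

**A monotone ratio.** For a sum $Y$ of independent Bernoulli variables, put
$$\sigma_Y(t)=\frac{\mathbb Ew_{Y+t+1}}{\mathbb Ew_{Y+t}}\quad(t\ge1),\qquad\rho_Y=1-\sigma_Y(1),$$
with $0/0=0$. For $Y=0$, log-concavity says that $\sigma_Y$ is non-increasing.

Now add an independent Bernoulli variable $B$ of mean $\beta\in[0,1]$. Then $\sigma_{Y+B}(t)$ is the average of $\sigma_Y(t)$ and $\sigma_Y(t+1)$ with weights $(1-\beta)\mathbb Ew_{Y+t}$ and $\beta\,\mathbb Ew_{Y+t+1}$. If both weights vanish, then $\sigma_{Y+B}(t)=0=\sigma_Y(t+1)$. Whenever $\sigma_Y$ is non-increasing, we therefore have
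$$\sigma_Y(t+1)\le\sigma_{Y+B}(t)\le\sigma_Y(t).$$
By induction, every $\sigma_Y$ is non-increasing, and $\rho_Y$ can only grow when Bernoulli terms are added to $Y$.

**Minimality.** Since $V\le K$, there is nothing to prove if the minimum of $V$ over covers is $K$. Assume it is smaller. Sorting a cover in decreasing order preserves both $V$ and the covering property. Take the lexicographically smallest non-increasing minimizer $q$, which exists by compactness. We show that $q$ is level, and hence equal to $q^*$.

Suppose $q_\ell>q_{\ell+1}$ and $R_\ell(q)>Z_\ell$. If $\ell=n$, lowering $q_n$ gives a contradiction. Otherwise write $u=q_\ell$ and $v=q_{\ell+1}$. For a Bernoulli sum $Y$ independent of $B_\ell$ and $B_{\ell+1}$,
$$\mathbb EW(Y+B_\ell+B_{\ell+1})=\mathbb EW(Y)+(\mathbb Ew_{Y+1})(u+v-\rho_Yuv).\tag{8}$$
With $Y=1+Y_n-B_\ell-B_{\ell+1}$, this is $V(q)$. Let $\rho$ be the corresponding value of $\rho_Y$; it does not depend on $u$ or $v$.

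Since $V(q)<K$, every partial derivative of $V$ is at least $\mathbb Ew_{Y_n+2}>0$. Thus $1-\rho u$ and $1-\rho v$ are positive. For a short time, move $u$ and $v$ according to
$$\dot u=-(1-\rho u),\qquad\dot v=1-\rho v.$$
Then $u+v-\rho uv$ is constant, and so is $V$. The product $uv$ grows at rate $u-v>0$.

For $h>\ell$, apply (8) with $Y=Y_h-B_\ell-B_{\ell+1}$. The monotone ratio property gives $\rho_Y\le\rho$, so
$$\dot R_h=(\mathbb Ew_{Y+1})(\rho-\rho_Y)(u-v)\ge0.$$
Constraints before $\ell$ are unaffected, and constraint $\ell$ was slack. The vector also remains non-increasing. We have found a lexicographically smaller minimizer, a contradiction. ∎

### B Solving for $\gamma_k$

For $k$ identical slots, write $\phi_k$ for $\phi$. Then
$$\phi_k'(\lambda)=\Pr(N_\lambda<k),\qquad\phi_k(\lambda)=\lambda\Pr(N_\lambda\le k-2)+k\Pr(N_\lambda\ge k).$$
Equation (7) gives $\gamma_1=1$. For $k\ge2$ and every $\lambda$, monotonicity places $\gamma_k$ between $\phi_k'(\lambda)$ and $\phi_k(\lambda)/(k-1)$. At $k=4$ and $\lambda=2.46$ these are $0.76609\ldots$ and $0.76625\ldots$, which gives the stated interval.

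**Other values of $k$.** Put $c=0.767$. Define $\lambda_k$ by $\phi_k'(\lambda_k)=c$, and let $\tau_k=\phi_k(\lambda_k)/k$. Then $\gamma_k\ge c$ whenever $\tau_k\ge c(1-1/k)$.

The sequence $\tau_k$ is non-decreasing. This is a standard comparison of gamma distributions, and we include the argument. Let $T_k$ be the $k$th arrival time of a unit-rate Poisson process. Then $\phi_k'(\lambda)=\Pr(T_k>\lambda)$ and $\phi_k(\lambda)=\mathbb E\min\{T_k,\lambda\}$. For $k<k'$ we have $\lambda_k<\lambda_{k'}$. Put $U=T_k/\lambda_k$ and $U'=T_{k'}/\lambda_{k'}$.

The density of $U'$ divided by that of $U$ is proportional to $t^{k'-k}e^{-(\lambda_{k'}-\lambda_k)t}$, which rises from zero and then falls to zero. Hence $\Pr(U'>t)-\Pr(U>t)$ is first positive and then negative, with a single zero in $(0,\infty)$. That zero is $t=1$, where both probabilities equal $c$. Therefore
$$\mathbb E\min\{U',1\}\ge\mathbb E\min\{U,1\},\qquad\mathbb E(U'-1)_+\le\mathbb E(U-1)_+.$$
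Since $\tau_k=\mathbb E\min\{U,1\}/\mathbb EU$, it follows that $\tau_{k'}\ge\tau_k$.

Consequently, if $\phi_h'(\lambda)\ge c$, then $\tau_k\ge\phi_h(\lambda)/h$ for all $k\ge h$. The following evaluations cover every $k\ge2$ except $4$. The last column bounds $c(1-1/k)$ from above on the stated range.

| $h$ | $\lambda$ | $\phi_h'(\lambda)\ge$ | $\phi_h(\lambda)/h\ge$ | range of $k$ | required |
|---|---|---|---|---|---|
| 2 | 0.85 | 0.7907 | 0.3909 | 2 | 0.3835 |
| 3 | 1.66 | 0.7677 | 0.5120 | 3 | 0.5114 |
| 5 | 3.27 | 0.7680 | 0.6158 | 5 | 0.6136 |
| 6 | 4.10 | 0.7692 | 0.6470 | 6 | 0.6392 |
| 7 | 4.95 | 0.7694 | 0.6722 | 7–8 | 0.6712 |
| 9 | 6.70 | 0.7672 | 0.7116 | 9–13 | 0.7080 |
| 14 | 11 | 0.7812 | 0.7598 | 14 | 0.7123 |
| 15 | 12 | 0.7720 | 0.7731 | $\ge15$ | 0.7670 |

Thus $\gamma_k\ge0.767>\gamma_4$ for all $k\ne4$.

**Large $k$.** Equation (7) says that $\mathbb E\min\{1+N_{\lambda^*},k\}=k\gamma_k$. Equivalently,
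$$1-\gamma_k=\Pr(N_{\lambda^*}\ge k)=\frac1k\,\mathbb E(k-1-N_{\lambda^*})_+.\tag{9}$$
Fix $s>0$ and take $\lambda=k-s\sqrt{k\ln k}$. Since $N_\lambda$ has standard deviation at most $\sqrt k$,
$$\frac1k\,\mathbb E(k-1-N_\lambda)_+=(s+o(1))\sqrt{\frac{\ln k}k}.$$
Also $\Pr(N_\lambda\ge k)=k^{-s^2/2+o(1)}$. The upper bound is Chernoff's inequality, and the lower bound follows by applying Stirling's formula to the first $\lceil\sqrt k\rceil$ terms of the tail.

For large $k$, the probability is thus the larger of the two quantities when $s<1$, and the smaller when $s>1$. It increases with $\lambda$, while the expectation decreases. Hence $\lambda^*=k-(1+o(1))\sqrt{k\ln k}$, and (9) completes the proof of Corollary 1. ∎
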